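# A short convergence proof for the hybrid trust region method used in non-orthogonal joint diagonalization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hybrid trust region method; Global convergence; Superlinear convergence; Non-orthogonal joint diagonalization

**Abstract.** The hybrid trust region method (HTRM) of Zeng and Feng moves along the quasi-Newton direction whenever a trial step is rejected. We give a short, self-contained convergence proof for this method with an Armijo or Wolfe line search. The gradients tend to zero if the objective is bounded below, its gradient is uniformly continuous, and the positive definite model matrices are bounded and satisfy an angle condition. The radius after a rejection may be any positive number. If the iterates converge to a nondegenerate minimizer and the subproblems are solved exactly, the rate is superlinear under the Dennis–Moré condition, and quadratic with exact Lipschitz Hessians. The algorithm and hypotheses are our formalization of the description in the opening sections of the original paper.

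## 1. Introduction

Joint diagonalization (JD) of a family of matrices is a standard route to blind source separation (BSS) [1]. Zeng and Feng [2] treat non-orthogonal JD as an unconstrained minimization problem and solve it by HTRM. Their main result is that this method converges globally, with local superlinear and quadratic rates. Earlier combinations of trust regions and line searches are due to Nocedal and Yuan [3], Gertz [4], and Fan, Ai and Zhang [5].

The usual trust region analysis goes back to Powell [6] and Thomas [7]; see also [8, Chapter 4]. It tracks the radius through successful and unsuccessful iterations, proves that a subsequence of the gradients tends to zero, and then extends this to the whole sequence. Ahookhosh and Ghaderi [9] follow this route for nonmonotone methods. For the local rates, they assume that the trial step is the quasi-Newton step and quote the rate theorems for such steps. Rieussec and Bastin [10,11] reduce the global theory to a lower bound and a contraction condition on the radius, and prove separately that the constraint becomes inactive.

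For the hybrid method, most of this bookkeeping can be dropped, for two reasons.

1. A rejection at a point with a large gradient lowers the objective by a fixed amount, so it can occur only finitely often. We therefore need no lower bound relating the radius to the gradient, no contraction rule, and no preliminary theorem about a subsequence.
2. Near a nondegenerate minimizer, a step cut off by the trust region is at least as long as its predecessor, while the step after a full quasi-Newton step is much shorter. So full steps must begin, and then they cannot stop.

The individual estimates are classical. The line search estimate is Wolfe's [13], and the local residual identity is that of Dennis and Moré [14]. The path length argument that ends the global proof is due to Thomas [7]; Shultz, Schnabel and Byrd [12] use it in a direct proof for ordinary trust region methods. Our contribution is the shorter arrangement made possible by the two observations above. No convergence theorem is quoted in the proofs.

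**Scope.** The text of [2] available to us ends at the beginning of its Section 3, before the formal algorithm and convergence statements. We have formalized these from its abstract and introduction, supplying a standard line search and standard hypotheses. We cannot certify that our hypotheses coincide with the printed ones. For this reason we leave the matrix update free and the radius update almost free, and Appendix A treats three other common formulations.

Section 2 recalls the JD problem and corrects the identifiability lemma of [2]. Section 3, which is independent of it, contains the algorithm and the whole convergence proof. Section 4 applies the results to BSS, and Section 5 concludes.

## 2. Non-orthogonal joint diagonalization problem

Let $M_i=\tilde A\Lambda_i'\tilde A^T$ for $i=1,\dots,K$, where $\tilde A\in\mathbb R^{N\times N}$ is nonsingular and the $\Lambda_i'$ are diagonal. The cost function of [2] is

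$$F(A,\{\Lambda_i\})=\sum_{i=1}^K\|AM_iA^T-\Lambda_i\|_F^2,\qquad \Lambda_i\text{ diagonal}.\tag{1}$$

Call $A$ *separating* if $A\tilde A$ is a permutation matrix times a nonsingular diagonal matrix.

Lemma 1 of [2] asserts that $F\to0$ forces $A$ to be separating. This is false without a further hypothesis: if $\tilde A=\Lambda_i'=\Lambda_i=I$, every orthogonal $A$ gives $F=0$. The missing hypothesis is the known uniqueness condition [15] on the vectors
$$v_j=\big((\Lambda_1')_{jj},\dots,(\Lambda_K')_{jj}\big),\qquad j=1,\dots,N.$$

**Lemma 1.** *Suppose the $v_j$ are pairwise linearly independent. If $F\to0$ along a sequence, then every nonsingular limit point $A$ of that sequence is separating. If two of the $v_j$ are dependent, then $F$ has a zero with $A$ nonsingular and not separating.*

**Proof.** Put $C=A\tilde A$. In the limit, each $\Lambda_i:=C\Lambda_i'C^T$ is diagonal. Let $w_r=((\Lambda_1)_{rr},\dots,(\Lambda_K)_{rr})$. The $(r,j)$ entries of the equations $C\Lambda_i'=\Lambda_iC^{-T}$ give
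$$c_{rj}\,v_j=(C^{-T})_{rj}\,w_r .$$
Thus every $v_j$ with $c_{rj}\ne0$ is a multiple of $w_r$. Each row of $C$ therefore has at most one nonzero entry. Since $C$ is nonsingular, $A$ is separating.

Conversely, suppose $v_1=av$ and $v_2=bv$ with $(a,b)\ne(0,0)$. Choose $t\ne0$ with $a+bt^2\ne0$. Then $C=\left(\begin{smallmatrix}1&t\\ bt&-a\end{smallmatrix}\right)\oplus I$ is nonsingular, makes every $C\Lambda_i'C^T$ diagonal, and has two nonzero entries in its first row. ∎

## 3. The hybrid trust region method and its convergence

### 3.1. Algorithm and assumptions

We minimize a continuously differentiable function $f:\mathbb R^n\to\mathbb R$ with gradient $g$. Norms are Euclidean or spectral. Write $f_k=f(x_k)$, $g_k=g(x_k)$ and $s_k=x_{k+1}-x_k$. The matrices $B_k$ are symmetric positive definite, and $p_k=-B_k^{-1}g_k$.

**Algorithm (HTRM).** Fix $0<\eta\le\bar\eta<1$, $0<\sigma<\sigma'<1$, $0<\beta<1$ and $0<\kappa\le\frac12$. Start from $x_0$, $B_0$ and $\Delta_0>0$.

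*Step 1.* Stop if $g_k=0$. Otherwise choose a trial step $d_k$ with $\|d_k\|\le\Delta_k$ whose predicted reduction satisfies
$$q_k:=-g_k^Td_k-\tfrac12d_k^TB_kd_k\ \ge\ \kappa\|g_k\|\min\{\Delta_k,\ \|g_k\|/\|B_k\|\}.\tag{2}$$

*Step 2.* Let $\rho_k=(f_k-f(x_k+d_k))/q_k$. If $\rho_k\ge\eta$, *accept*: set $s_k=d_k$.

*Step 3.* Otherwise *reject*: set $s_k=\alpha_kp_k$, where
$$f(x_k+\alpha_kp_k)\le f_k+\sigma\alpha_kg_k^Tp_k.\tag{3}$$
Here $\alpha_k$ is either the first of $1,\beta,\beta^2,\dots$ to satisfy (3) (backtracking), or any positive number satisfying (3) and the Wolfe condition
$$g(x_k+\alpha_kp_k)^Tp_k\ge\sigma'g_k^Tp_k.\tag{4}$$

*Step 4.* Choose $B_{k+1}$, for example by a BFGS update that preserves positive definiteness. Choose any $\Delta_{k+1}>0$ such that
$$\Delta_{k+1}\ge\min\{\Delta_k,\|p_{k+1}\|\}\quad\text{whenever }\rho_k\ge\bar\eta.\tag{5}$$

Condition (5) includes every rule that does not shrink the radius after a very successful step. It also includes adaptive rules such as $\Delta_k=\|B_k^{-1}\|\|g_k\|$.

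We consider runs that do not stop, and use the following assumptions.

**(H1)** $f$ is bounded below, and $g$ is uniformly continuous on the convex hull of $\Omega=\{x:f(x)\le f_0\}$.

**(H2)** $\|B_k\|\le L$ for all $k$. In particular, $\|p_k\|\ge\|g_k\|/L$.

**(H3)** There is $\tau>0$ such that $-g_k^Tp_k\ge\tau\|g_k\|\|p_k\|$ at every rejection.

Assumption (H1) holds if $\Omega$ is bounded. Assumption (H3) holds with $\tau=m/L$ if $mI\preceq B_k\preceq LI$. Let $\omega$ be the modulus of continuity of $g$ in (H1), so that $\omega$ is nondecreasing and $\omega(t)\to0$ as $t\to0$.

**Lemma 2.** *Under (H1), the algorithm is well defined and $f_k$ decreases. Under (H1)–(H3), every rejection satisfies*
$$\|g_k\|\le\max\Big\{L\|s_k\|,\ \frac{\omega(\|s_k\|/\beta)}{(1-\sigma')\tau}\Big\}.\tag{6}$$

**Proof.** The step of length $\min\{\Delta_k,\|g_k\|/\|B_k\|\}$ along $-g_k$ satisfies (2). Hence so does the exact maximizer of the predicted reduction in the trust region.

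Let $\phi(t)=f(x_k+tp_k)-f_k-\sigma tg_k^Tp_k$. Since $\phi(0)=0>\phi'(0)$, backtracking stops. Since $\phi(t)\to\infty$, there is a first positive zero of $\phi$, and it satisfies (3) and (4). Both kinds of step decrease $f$.

If $\alpha_k=1$, then (6) follows from (H2). Otherwise some $t\in[\alpha_k,\alpha_k/\beta]$ satisfies both (3) and (4). For a Wolfe search take $t=\alpha_k$. For backtracking, $\phi(\alpha_k)\le0<\phi(\alpha_k/\beta)$, so take the last zero of $\phi$ in this interval, where $\phi'\ge0$. Then $z=x_k+tp_k$ lies in $\Omega$, and
$$(1-\sigma')\tau\|g_k\|\|p_k\|\le(g(z)-g_k)^Tp_k\le\omega(\|s_k\|/\beta)\|p_k\|.\qquad∎$$

### 3.2. Global convergence

**Theorem 1.** *Under (H1)–(H3), $g_k\to0$.*

**Proof.** The sequence $f_k$ converges, so $f_k-f_{k+1}\to0$. Fix $\varepsilon>0$ and let $G=\{k:\|g_k\|\ge\varepsilon\}$. It suffices to show that $\limsup\|g_k\|\le\varepsilon$, so we may assume that $G$ is infinite.

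At a rejection in $G$, (3) and (H3) give $f_k-f_{k+1}\ge\sigma\tau\varepsilon\|s_k\|$, and (6) bounds $\|s_k\|$ away from zero. Hence every large $k\in G$ is accepted, and
$$f_k-f_{k+1}\ge\eta q_k\ge\eta\kappa\varepsilon\min\{\Delta_k,\varepsilon/L\}.\tag{7}$$
Thus $\Delta_k\to0$ along $G$, and eventually $q_k\ge\kappa\varepsilon\Delta_k$ there. By the mean value theorem,
$$|f_k-f(x_k+d_k)-q_k|\le\Delta_k\omega(\Delta_k)+\tfrac12L\Delta_k^2=o(q_k),\tag{8}$$
so $\rho_k\to1$ along $G$.

If $G$ contained all large integers, (5) would eventually give $\Delta_{k+1}\ge\min\{\Delta_k,\varepsilon/L\}$, contradicting $\Delta_k\to0$. So each large $k\in G$ has a first later index $l\notin G$. Summing (7) from $k$ to $l-1$ gives
$$\|x_l-x_k\|\le\sum_{j=k}^{l-1}\Delta_j\le\frac{f_k-f_l}{\eta\kappa\varepsilon}\to0 .$$
Therefore $\|g_k\|\le\|g_l\|+\omega(\|x_l-x_k\|)\le\varepsilon+o(1)$. ∎

### 3.3. Superlinear and quadratic convergence

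For the local rates, the subproblem solver must use the quasi-Newton step when it fits.

**(H4)** $d_k=p_k$ if $\|p_k\|\le\Delta_k$, and $\|d_k\|=\Delta_k$ otherwise.

The exact subproblem solution and the dogleg step both satisfy (H4).

**Theorem 2.** *Assume (H2) and (H4). Suppose that $x_k\to x_*$ with $g(x_*)=0$, that $f$ is twice continuously differentiable near $x_*$, and that $H=\nabla^2f(x_*)$ is positive definite. Suppose also that the Dennis–Moré condition holds:*
$$\|(B_k-H)d_k\|=o(\|d_k\|).\tag{9}$$

*(a) Then $x_{k+1}=x_k+p_k$ for all large $k$, and $\|x_{k+1}-x_*\|=o(\|x_k-x_*\|)$.*

*(b) If moreover $\nabla^2f$ is Lipschitz near $x_*$ and $\|(B_k-H)d_k\|=O(\|x_k-x_*\|\|d_k\|)$, then $\|x_{k+1}-x_*\|=O(\|x_k-x_*\|^2)$.*

Under the assumptions of Theorem 1, the condition $g(x_*)=0$ is automatic. For a Lipschitz Hessian, the choice $B_k=\nabla^2f(x_k)$ satisfies both (9) and the condition in (b).

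**Proof.** Throughout, $k$ is large. Let $\mu$ be half the least eigenvalue of $H$. By (9), $0<q_k\le\|g_k\|\|d_k\|-\frac\mu2\|d_k\|^2$, so
$$\|d_k\|\le2\|g_k\|/\mu\to0.\tag{10}$$
Together with (2) and (H2), this gives $q_k\ge c\|d_k\|^2$ for some $c>0$. Taylor's formula and (9) now give
$$f_k-f(x_k+d_k)-q_k=\tfrac12d_k^T(B_k-H)d_k+o(\|d_k\|^2)=o(q_k).$$
Hence $\rho_k\to1$ and $s_k=d_k$.

Call $k$ *full* if $s_k=p_k$. Put $H_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$, so that $H_k\to H$. If $k$ is full, then $g_k=-B_ks_k$, and so
$$g_{k+1}=(H_k-B_k)s_k=o(\|s_k\|).\tag{11}$$
If $k+1$ is not full, then (H4) gives $\|d_{k+1}\|=\Delta_{k+1}<\|p_{k+1}\|$. By (5) and (10),
$$\|s_k\|\le\Delta_k\le\Delta_{k+1}\le2\|g_{k+1}\|/\mu.\tag{12}$$
Since $g_k\to0$, (12) cannot hold for all large $k$, so full indices occur infinitely often. By (11), it cannot hold at any large full $k$, so such an index is followed by another full index. Hence all large $k$ are full.

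Since $H$ is nonsingular, $\|g_k\|$ and $\|x_k-x_*\|$ are within constant factors of each other. Thus (10) and (11) prove (a). Under the hypotheses of (b), $\|H_k-H\|=O(\|x_k-x_*\|)$, so the identity in (11) gives $\|g_{k+1}\|=O(\|x_k-x_*\|^2)$. ∎

**Remark.** If $B_k\succeq mI$ for some $m>0$, the second clause of (H4) can be omitted. The last bound in (12) is then replaced by $\Delta_{k+1}<\|p_{k+1}\|\le\|g_{k+1}\|/m$.

## 4. Application to blind source separation

Fix the diagonal targets $\Lambda_i$, and apply HTRM to (1) as a function of $A$.

**Corollary.** *Let $M_1$ be positive definite and assume (H2) and (H3). Then $\nabla F(A_k)\to0$. Suppose also that the $v_j$ are pairwise linearly independent and that $A_k$ converges to a nonsingular zero $A_*$ of $F$. Then $A_*$ is separating. Under (H4) and (9) the convergence is superlinear, and it is quadratic if the $B_k$ are eventually the exact Hessians.*

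**Proof.** The function $F$ is a polynomial. Its level sets are bounded because $\operatorname{tr}(AM_1A^T)\ge\lambda_{\min}(M_1)\|A\|_F^2$. So (H1) holds and Theorem 1 applies.

Lemma 1 shows that $A_*$ is separating. The vectors $w_r$ in its proof are then nonzero multiples of the $v_j$ in some order, so they are nonzero and pairwise independent. For a matrix $E=(e_{rj})$,
$$F((I+E)A_*)=\sum_i\|E\Lambda_i+\Lambda_iE^T\|_F^2+O(\|E\|^3).$$
The quadratic term vanishes only if $e_{rj}w_j+e_{jr}w_r=0$ for all $r,j$, which forces $E=0$. The Hessian at $A_*$ is therefore positive definite, and Theorem 2 applies. ∎

Convergence to a zero of $F$ is a hypothesis here. A stationary point, such as $A=0$, need not be separating.

## 5. Conclusions

Under (H1)–(H3), the line search rules out late rejections at large gradients, and global convergence follows with no rule for the radius after a rejection. Under the local hypotheses of Theorem 2, comparing (11) with (12) shows that the method eventually takes full quasi-Newton steps, and (11) gives both rates. The conditions on $B_k$ are assumptions; we do not derive them from the BFGS formula.

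## Appendix A. Three other formulations

Section 3 does not depend on this appendix. Each proposition makes one separate change to its setting.

The first drops the angle condition and obtains the weaker conclusion by Powell's argument [6].

**Proposition A.1.** *Assume (H1) and (H2), and allow any step with $f_{k+1}\le f_k$ after a rejection. In addition to (5), suppose that $\Delta_{k+1}\le\Gamma\Delta_k$ always and $\Delta_{k+1}\le\gamma\Delta_k$ after rejections, where $0<\gamma<1\le\Gamma$. Then $\liminf\|g_k\|=0$.*

**Proof.** Suppose that $\|g_k\|\ge\varepsilon$ for all large $k$. By (7), the radii tend to zero along accepted iterations, if there are infinitely many. The two radius bounds then give $\Delta_k\to0$ along the whole sequence.

For large $k$ we have $-g_k^Td_k\ge q_k\ge\kappa\varepsilon\Delta_k$. At any point $z\in\Omega$ of the segment $[x_k,x_k+d_k]$, it follows that
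$$g(z)^Td_k\le(\omega(\Delta_k)-\kappa\varepsilon)\Delta_k<0.$$
The segment therefore cannot leave $\Omega$. So (8) applies and $\rho_k\to1$. Now (5) contradicts $\Delta_k\to0$. ∎

The second imposes the Dennis–Moré condition on the steps actually taken.

**Proposition A.2.** *Suppose that $\sigma<\frac12$, that the line search returns $\alpha_k=1$ whenever this is admissible, and that $\Delta_{k+1}\ge\gamma\min\{\|d_k\|,\|s_k\|\}$ after rejections, for some $\gamma>0$. Then Theorem 2 holds with $s_k$ in place of $d_k$ in (9) and in (b).*

**Proof.** Along accepted iterations, (10) and $\rho_k\to1$ follow as before. Along rejections, $s_k$ is parallel to $p_k$, so (9) holds for $p_k$. The predicted reduction of $p_k$ is $-\frac12g_k^Tp_k\ge\frac\mu2\|p_k\|^2$. The calculations in Theorem 2, applied to $p_k$, give
$$\|p_k\|\le2\|g_k\|/\mu,\qquad f_k-f(x_k+p_k)=-(\tfrac12+o(1))g_k^Tp_k,\qquad g(x_k+p_k)=o(\|p_k\|).$$
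The unit step thus satisfies (3) and (4), so every late rejection is full.

Also, $\|d_k\|/\|g_k\|$ is bounded away from zero along rejections. Otherwise, on a subsequence where this ratio tends to zero, $q_k\ge\kappa\|g_k\|\|d_k\|$ while the model error is $O(\|d_k\|^2)$, which forces $\rho_k\to1$. Hence $\Delta_{k+1}\ge c\|s_k\|$ after late rejections, for some $c>0$.

If a large index $k+1$ is not full, it is accepted. Then (12) holds if $k$ is accepted, and $c\|s_k\|\le2\|g_{k+1}\|/\mu$ holds if $k$ is rejected. In either case (11) shows that $k$ is not full. Nor can all large indices fail to be full, since they would all be accepted and satisfy (12). So all large indices are full, and the rates follow from (11). ∎

The third allows nonmonotone tests. The first part of its proof is the argument of Grippo, Lampariello and Lucidi [16].

**Proposition A.3.** *Fix an integer $J\ge0$. Replace $f_k$ in the numerator of $\rho_k$ and in (3) by a value $R_k$ with*
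$$f_k\le R_k\le W_k:=\max\{f_j:\max(0,k-J)\le j\le k\}.$$
*Then Theorem 2 still holds. Theorem 1 holds if backtracking is used and $B_k\succeq mI$ for some $m>0$.*

**Proof.** The change can only increase $\rho_k$. The proof of Theorem 2 needs only that $\rho_k\ge\bar\eta$ eventually, so it still applies.

For Theorem 1, every step satisfies $R_k-f_{k+1}\ge c\|s_k\|^2$ for some $c>0$. For accepted steps this follows from (2) and $\|d_k\|\le2\|g_k\|/m$. For rejections it follows from (3) and $\alpha_k\le1$. Hence the iterates stay in $\Omega$, and $W_k$ is nonincreasing with a finite limit $W$.

Suppose that $f_{i+1}\to W$ along a sequence of indices $i\to\infty$. Then $c\|s_i\|^2\le W_i-f_{i+1}\to0$. Since $g_i^Ts_i<0$,
$$W_i\ge f_i\ge f_{i+1}-\|s_i\|\omega(\|s_i\|),$$
so $f_i\to W$ as well. Choose $\ell(k)\in[k,k+J]$ with $f_{\ell(k)}=W_{k+J}$. Stepping back $J$ times gives $f_{\ell(k)-j}\to W$ for each $0\le j\le J$. Thus $f_k\to W$ and $R_k-f_{k+1}\to0$.

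Backtracking still stops, and (6) follows as before with $R_k$ in place of $f_k$ in $\phi$. In the proof of Theorem 1, use $R_k-f_{k+1}$ to conclude that large $k\in G$ are accepted and that $\Delta_k\to0$ along $G$. Then (8) gives $(f_k-f_{k+1})/q_k\to1$ along $G$. This yields both $\rho_k\ge\bar\eta$ and (7) for large $k\in G$, and the last paragraph of that proof applies unchanged. ∎
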